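# A Short Proof of the Geometric Buchberger Algorithm for Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a non-negative integer matrix, and consider the programs $Min\ My+cx : y+Ax=b,\ (y,x)\in\mathbf N^{m+n}$ as $b$ varies, with $M,c\ge 0$ and ties broken by a term order. Thomas proved that a geometric form of Buchberger's algorithm constructs the reduced Gröbner basis of this family. We give a short, self-contained proof of her theorem, including termination. We fix one pivot rule and show by a single induction that the point at which it stops is unchanged by any move. That point is then constant on each fiber, and hence optimal. With one more artificial variable, the same proof gives the reduced Gröbner basis of $Min\ cx : Ax=b,\ x\in\mathbf N^n$ for any integer matrix and any cost for which the programs are bounded.

KEY WORDS: INTEGER PROGRAMMING, TEST SETS, REDUCED GRÖBNER BASIS, BUCHBERGER ALGORITHM, PIVOT RULE.

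## 1 Introduction

We consider the integer programs $Min\ cx : Ax=b,\ x\in\mathbf N^n$ in which $A$ and $c$ are fixed, $b$ varies, and the cost is bounded below on each feasible set. A *test set* is a supply of moves with which every non-optimal solution of every such program can be improved. Once a finite test set is known, any feasible solution can be driven to the optimum by local search.

Conti and Traverso [5] solved these programs by applying Buchberger's algorithm [4] to a binomial ideal. Thomas [11] restated their method in terms of lattice points and directed segments. She described a canonical test set, the *reduced Gröbner basis*. Her main theorem (Theorem 2.2.4 of [11]) says that, for non-negative data and after artificial variables are added, a *geometric Buchberger algorithm* constructs it. Her proof joins a point to the optimum by an undirected path and repeatedly lowers the peak of the path. Hemmecke and Malkin [7] give a streamlined version of this argument, and a variant of the algorithm is treated in [12]. The theorem can also be reached through Newman's lemma [10] or the algebraic theory [6].

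The proof given here replaces the study of paths by the study of one function. Number the segments produced by the algorithm, always move along the first one that applies, and let $\rho(u)$ be the point at which this descent from $u$ stops. The S-vectors show that no move changes $\rho$. Since the input segments are among the moves,
$$\rho(y,x)=\rho(y+Ax,\,0).$$
The right hand side depends only on $b=y+Ax$, so every descent in a fiber stops at the same point, which must be the optimum. The tools are classical, and proving a diamond lemma by means of a fixed strategy is an idea found in Chenavier and Lucas [3]. What we offer is a shorter route to Thomas's theorem.

Section 2.1 sets up the notation and the algorithm, and Section 2.2 proves the theorem. No outside result is used in either. In Section 2.3 we derive the test set properties and allow negative entries in $A$ and $c$. Section 3 compares the argument with the other known proofs.

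## 2 Constructing the Reduced Gröbner Basis

### 2.1 Fibers, Segments and the Algorithm

Let $B$ be an integer matrix with $d$ columns. A *fiber* is a non-empty set of the form $\{u\in\mathbf N^d: Bu=b\}$. The symbol $\le$ denotes the component-wise order.

**Definition 2.1.1** *A total order $\succ$ on $\mathbf N^d$ is* admissible *for $B$ if $u\succ v$ implies $u+w\succ v+w$ for all $w\in\mathbf N^d$, and if $w\succ0$ for every non-zero $w\in\mathbf N^d$ with $Bw=0$.*

Write $>_c$ for the order that compares points by a cost $c$ and breaks ties by a term order. It is admissible whenever the cost is bounded below on the fiber of $0$, and in particular whenever $c\ge0$. We fix an admissible order, and read $u\prec v$ as "$u$ is cheaper than $v$". Adding $u$ to both sides of $0\preceq v-u$ shows that
$$u\le v \ \text{ and }\ Bu=Bv\quad\Longrightarrow\quad u\preceq v. \tag{1}$$

**Lemma 2.1.2** (Gordan–Dickson) *Every infinite sequence $u_1,u_2,\dots$ in $\mathbf N^d$ has terms $u_i\le u_j$ with $i<j$. Consequently $\succ$ well-orders each fiber.*

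*Proof:* An infinite sequence in $\mathbf N$ has an infinite non-decreasing subsequence: take a smallest term, then a smallest later term, and so on. Apply this to the $d$ coordinates in turn. By (1), it follows that no fiber contains an infinite $\succ$-decreasing sequence. □

The cheapest point of a fiber is its *optimum*. Let $\mathcal S$ be the set of non-optimal points of all fibers.

A *segment* $[p,q]$ is a pair of points in one fiber with $p\succ q$. We call $p$ its *tail* and $q$ its *head*. The segment *applies* at $u$ if $p\le u$, and it then *moves* $u$ to the cheaper point $u-p+q$ of the same fiber. A move translated by a vector of $\mathbf N^d$ is again a move. For a set $\mathcal H$ of segments, let $U(\mathcal H)$ be the set of points at which some member applies. Clearly $U(\mathcal H)\subseteq\mathcal S$.

**Definition 2.1.3** *The* reduced Gröbner basis *$\mathcal G$ consists of the segments $[\alpha,\beta]$ in which $\alpha$ is a $\le$-minimal point of $\mathcal S$ and $\beta$ is the optimum in the fiber of $\alpha$.*

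We now recall the algorithm of [11]. The *S-vector* of $[p,q]$ and $[p',q']$ is the pair of points to which these segments move the component-wise maximum $p\vee p'$. To *reduce* a pair of points by $\mathcal H$, repeatedly move one of them by a member of $\mathcal H$, preferring the more expensive point, until they coincide or neither can move. This stops by Lemma 2.1.2. The *gap* is zero if the final points coincide. Otherwise it is the segment joining them, and both its ends lie outside $U(\mathcal H)$.

**The Geometric Buchberger Algorithm**

*Input:* A finite set $F$ of segments. Put $\mathcal H=F$.

**Step 1:** Reduce the S-vector of every two distinct members of $\mathcal H$ by $\mathcal H$, and then add all non-zero gaps to $\mathcal H$. Repeat until a round produces only zero gaps.

**Step 2:** Examine the members of $\mathcal H$ one at a time. Delete a member if another remaining member applies at its tail.

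**Step 3:** Replace each $h\in\mathcal H$ by the gap obtained on reducing $h$ by $\mathcal H\setminus\{h\}$. Output $\mathcal H$.

### 2.2 Correctness of the Algorithm

Given a finite set $\mathcal H$ of segments, list its members in any order. The *pivot* at $u\in U(\mathcal H)$ is the first member that applies at $u$. Starting from any point $u$, move by pivots for as long as possible, and call the last point $\rho(u)$. Thus $\rho(u)$ lies in the fiber of $u$, and $\rho(u)\preceq u$.

**Lemma 2.2.1** *Suppose that the S-vector of any two distinct members of $\mathcal H$ can be reduced to zero by $\mathcal H$. If a member of $\mathcal H$ moves $u$ to $v$, then $\rho(u)=\rho(v)$.*

*Proof:* We use induction on $u$ in its well-ordered fiber. Let $[p,q]$ move $u$ to $v$, and let the pivot $[p',q']$ move $u$ to $v'$. By definition $\rho(u)=\rho(v')$, so we may assume that the two segments differ. Then $v,v'$ are the points of their S-vector translated by $u-(p\vee p')\in\mathbf N^d$. Translating its reduction to zero by the same vector, we move $v$ and $v'$ to a common point $s$. All these moves start at points cheaper than $u$, so by induction
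$$\rho(u)=\rho(v')=\rho(s)=\rho(v).\qquad\square$$

Now let $B=[I,A]$, where $A\in\mathbf N^{m\times n}$ has columns $a^1,\dots,a^n$, and write points as $(y,x)$. The $j$th *fundamental segment* joins $(a^j,0)$ and $(0,e_j)$, and is directed by $\succ$. Thomas's theorem is the case of the following in which $\succ$ is $>_{(M,c)}$ with $M,c\ge0$.

**Theorem 2.2.2** *Let $B=[I,A]$ with $A\in\mathbf N^{m\times n}$, let $\succ$ be admissible, and let $F$ be the set of fundamental segments. Whatever choices are made during its execution, the geometric Buchberger algorithm terminates and outputs $\mathcal G$.*

*Proof:* *Termination.* If Step 1 ran forever, we could pick the tail of one new gap from each round. None of these tails is $\ge$ an earlier one, which contradicts Lemma 2.1.2. Steps 2 and 3 are finite.

*After Step 1.* The set $\mathcal H$ now contains $F$ and satisfies the hypothesis of Lemma 2.2.1. The $j$th fundamental segment moves one of the points $(y,x+e_j)$ and $(y+a^j,x)$ to the other, so $\rho$ agrees on them. Repeating this gives
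$$\rho(y,x)=\rho(y+Ax,\,0). \tag{2}$$
Hence $\rho$ is constant on each fiber. Since $\rho(u)\preceq u$ for every $u$, the constant is the optimum. In particular every non-optimal point can be moved, that is, $U(\mathcal H)=\mathcal S$.

*After Step 2.* A deletion does not change $U(\mathcal H)$, and no surviving member applies at the tail of another. The surviving tails are therefore the minimal points of $U(\mathcal H)=\mathcal S$, each occurring once.

*After Step 3.* When $h=[\alpha,q]$ is reduced, $\alpha$ cannot move. The head descends to a point $\beta\prec\alpha$ at which no other member applies, and by (1) $h$ does not apply there either. So $\beta\notin U(\mathcal H)=\mathcal S$, and $h$ is replaced by $[\alpha,\beta]\in\mathcal G$. The tails are unchanged, so this holds for every member in turn, and the output is $\mathcal G$. □

### 2.3 Test Sets and Arbitrary Integer Data

For completeness we derive the test set properties from Section 2.1 of [11]. Say that an integer vector $g$ with $Bg=0$ *improves* $u$ if $u-g\in\mathbf N^d$ and $u-g\prec u$. A set of integer vectors in the kernel of $B$ is a *test set* if every non-optimal point is improved by a member, and no member can be subtracted from an optimum without leaving $\mathbf N^d$. We write $g=g^+-g^-$, with $g^+,g^-\in\mathbf N^d$ of disjoint support.

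**Proposition 2.3.1** *Let $B$ be any integer matrix and let $\succ$ be admissible. Every maximal sequence of moves by $\mathcal G$ ends at the optimum. The set $T=\{\alpha-\beta:[\alpha,\beta]\in\mathcal G\}$ is a finite test set of least cardinality. Among the test sets in which every $g^-$ is optimal, it is the unique minimal one under inclusion.*

*Proof:* Each point of $\mathcal S$ lies above a minimal one, so a member of $\mathcal G$ applies there. Lemma 2.1.2 now gives the first assertion. It also shows that $\mathcal G$ is finite, since its tails are incomparable. If $u-\alpha+\beta\in\mathbf N^d$, then $u+\beta\prec u+\alpha$ gives $u-\alpha+\beta\prec u$, so $u$ is not optimal. Thus $T$ is a test set.

Let $[\alpha,\beta]\in\mathcal G$, and let $g$ be any vector that improves $\alpha$. Then $g^+\le\alpha$, and subtracting $\alpha-g^+$ from both sides of $\alpha\succ\alpha-g$ gives $g^+\succ g^-$. So $g^+\in\mathcal S$, and minimality forces $g^+=\alpha$. Hence every test set has at least $|\mathcal G|$ members. Moreover, $g^-$ is optimal exactly when $g=\alpha-\beta$, which proves the last assertion. □

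**Remark 2.3.2** The uniqueness statement in Corollary 2.1.10 of [11] must be read with some such condition on $g^-$. For $B=[1,1,1]$ and $c=(3,2,1)$ we have $T=\{e_1-e_3,\ e_2-e_3\}$, but $\{e_1-e_2,\ e_2-e_3\}$ is also a minimal test set.

Next let $A\in\mathbf Z^{m\times n}$ be arbitrary, and assume that $cx\ge0$ whenever $x\in\mathbf N^n$ and $Ax=0$. This holds if the programs are bounded. Following Conti and Traverso [5], we add one more artificial variable $t$. Let $\mathbf 1$ be the all-ones vector, put $B=[-\mathbf 1,I,A]$, and write points as $(t,y,x)$.

Order the points first by $t+\sum y_i$, then by $>_c$ on $x$, and then lexicographically. This order is admissible. Choose $k\in\mathbf N$ with $a^j+k\mathbf 1\ge0$ for all $j$. Let $F$ consist of the segment joining $(1,\mathbf 1,0)$ and the origin, together with the $n$ segments joining $(k,a^j+k\mathbf 1,0)$ and $(0,0,e_j)$.

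**Corollary 2.3.3** *Under these assumptions the algorithm terminates and outputs the reduced Gröbner basis for $B$. Its members whose tails have $(t,y)=0$ form, in the $x$ coordinates, the reduced Gröbner basis for $A$ and $>_c$.*

*Proof:* In Theorem 2.2.2, the form of $B$ and $F$ was used only to show that $\rho$ is constant on fibers. Here the last $n$ segments let us clear $x$ without changing $\rho$. The first segment then lets us subtract $(1,\mathbf 1,0)$ until some coordinate of $(t,y)$ vanishes. The resulting point depends only on $b$, since it has $t=\max(0,-b_1,\dots,-b_m)$ and $y=b+t\mathbf 1$. This proves the first assertion.

If a fiber contains $(0,0,x)$, its optimum is $(0,0,x^*)$, where $x^*$ is the optimum of the original program. So $(0,0,x)$ is non-optimal exactly when $x$ is. Every point $\le(0,0,x)$ also has $(t,y)=0$, so the minimal non-optimal points correspond as well. □

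The second paragraph of this proof applies equally to $[I,A]$ under the assumptions of [11]. There the tie-breaking order extends the original one, and $M$ is so large that the optimum has $y=0$ whenever the original program is feasible.

## 3 Comparison with Other Known Proofs

### 3.1 Proofs by Modifying Paths

Thomas [11] first determines the structure of $\mathcal S$ and shows that the fundamental segments connect each fiber. She then argues that connectivity survives Steps 2 and 3, lowers the peaks of undirected paths, and identifies the output with $\mathcal G$ by two inclusions.

The shortest geometric treatment we know is that of Hemmecke and Malkin [7, Section 2], which is set in an arbitrary lattice. They introduce reduction paths and critical paths. They choose a connecting path with the lowest possible peak and splice a detour into it (Lemma 6), pass to minimal critical paths (Lemma 9), and convert reduction paths back into decreasing paths (Lemma 4).

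Lemma 2.2.1 and equation (2) take the place of those three lemmas. No undirected path is chosen or modified, and the descent to the optimum is the definition of $\rho$. Equation (2) is Thomas's connectivity computation (her Lemma 2.2.1), read as an identity.

Our termination argument and our treatment of Steps 2 and 3 are the usual ones (see [6], [7]). Because $U(\mathcal H)=\mathcal S$ is proved before anything is deleted, only the tails have to be tracked through those steps.

### 3.2 Proofs by Confluence and by Algebra

Ballantyne and Lankford [1] studied completion on $\mathbf N^d$ as a rewriting process. On that route one checks local confluence and invokes Newman's lemma [10], usually proved by Huet's induction [8], to obtain confluence and unique normal forms. The algebraic route [5], [6] needs polynomial division, Buchberger's criterion, and a translation between binomials and segments.

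Lemma 2.2.1 is an instance of the same principle as Newman's lemma and Bergman's diamond lemma [2]. The closest precedent we know for its form is the derivation of the diamond lemma from a strategy in [3], which concerns linear rewriting systems.

Fixing the pivot rule makes $\rho$ a function from the outset, so confluence and uniqueness of normal forms need not be formulated. One of the two competing moves preserves $\rho$ by definition, and the inductive step becomes one chain of equalities.

**Remark 3.2.1** The proof also uses fewer S-vectors than the confluence argument. If $[p',q']$ is the pivot at a point $u\ge p\vee p'$, then it is also the pivot at $p\vee p'$. So Lemma 2.2.1 needs only those pairs in which one member is the pivot at the maximum of the two tails. These are the pairs that occur in Lyubeznik's resolution [9]. This known way of discarding pairs, a form of Buchberger's chain criterion, requires no further argument here.
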